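\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\hc}{\mathrm{HC}}
\newcommand{\Iup}{I^{\uparrow}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{The Exact Detection Threshold for Shift Mixtures\\ in a Two-Sample Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control sample from an unknown distribution is compared with a treated sample, an unknown fraction of which is shifted upward by an unknown amount. We construct a distribution-free test that learns its scores from shifted copies of the control sample. For every continuous base distribution, it is asymptotically powerful once the Jensen--Shannon information available to monotone scores reaches a level $(1+o(1))\log\log n$. For log-concave bases this is the whole information, and the threshold is minimax, including its constant. On the same class, rank tests such as the two-sample higher criticism need information of order at least $\sqrt{\log n}$.
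\end{abstract}

\section{Introduction}
When only some patients respond to a treatment, the treated group follows a mixture distribution \cite{good,conover}. The first-order limits of detecting such a mixture are well understood when the null distribution is known \cite{ingster,dj,caiwu}. Huang \cite{huang} considered a null distribution that is seen only through a control group, and showed that a two-sample higher criticism test reaches these limits in sparse generalized Gaussian models. We weaken the condition of Huang's main theorem for every base distribution, using a different test, and we identify the exact threshold over log-concave bases.

We observe independent iid samples $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$, with $F$ continuous, and test
\begin{equation}\label{problem}
\mathcal H_0:G=F\quad\text{versus}\quad \mathcal H_1:G=(1-\eps)F+\eps F(\cdot-\mu),\qquad 0<\eps\le1,\ \mu>0 .
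\end{equation}
All of $F,\eps,\mu$ are unknown and may change with $n$. Put $N=m+n$, $\nu=mn/N$ and $\bar F=1-F$. We assume that
\begin{equation}\label{mn}
\eta:=n/N\in[\eta_0,1-\eta_0]\quad\text{for a fixed }\eta_0>0 .
\end{equation}
The letters $c,C$ denote positive constants depending only on $\eta_0$. The risk of a test is its Type I error plus its largest Type II error over the alternatives considered. We call the test asymptotically powerful if its risk tends to $0$, and asymptotically powerless if its risk is at least $1-o(1)$.

\subsection{A benchmark: the information in the two samples}
Let $H=(1-\eta)F+\eta G$ and $\psi=d(G-F)/dH$, so that $dF/dH=1-\eta\psi$ and $dG/dH=1+(1-\eta)\psi$. The Jensen--Shannon information in the samples is
\[
I=m\,\mathrm{KL}(F\|H)+n\,\mathrm{KL}(G\|H)=\int\big[m\,\omega(-\eta\psi)+n\,\omega((1-\eta)\psi)\big]dH,
\]
where $\omega(x)=(1+x)\log(1+x)-x\ge0$. Since $\omega(x)\sim x^2/2$ at $0$,
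\begin{equation}\label{quad}
I\sim\frac\nu2\int\psi^2dH\quad\text{when }\|\psi\|_\infty\to0 .
\end{equation}
It is standard that $I$ has the order of $n$ times the squared Hellinger distance between $F$ and $G$. Hence the likelihood ratio test, which knows $(F,\eps,\mu)$, is asymptotically powerful exactly when $I\to\infty$.

A \emph{score} is a nondecreasing function $p:\mathbb R\to[0,1]$, read as the probability that an observation belongs to the $Y$-sample. The information available to scores is
\begin{equation}\label{Iup}
\Iup=\sup_{p}\Big\{n\int\log\frac p\eta\,dG+m\int\log\frac{1-p}{1-\eta}\,dF\Big\}.
\end{equation}
Write $\kl$ for the Bernoulli Kullback--Leibler divergence and $p^*=\eta\,dG/dH$. The expression in braces equals $I-N\int\kl(p^*,p)\,dH$, so $\Iup\le I$. If $F$ has a log-concave density $f$, then $f(\cdot-\mu)/f$ is nondecreasing and $p^*$ can be taken to be a score. Thus
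\begin{equation}\label{lc}
\Iup=I\quad\text{when $F$ is log-concave.}
\end{equation}
For general $F$, take $p=\eta G(A)/H(A)$ on each of $A=(-\infty,t]$ and $A=(t,\infty)$. This is a score because $G\le F$, and Pinsker's inequality gives
\begin{equation}\label{onecut}
\Iup\ge2\eta(1-\eta)\sup_t\frac{\nu\,[F(t)-G(t)]^2}{H(t)\bar H(t)} .
\end{equation}
Each of the two sufficient conditions in \cite[Theorem 1]{huang} requires, for some $t=t_n$,
\begin{equation}\label{huang}
\frac{\sqrt n\,\eps[\bar F(t-\mu)-\bar F(t)]}{\sqrt{\bar F(t)+\eps\eta\bar F(t-\mu)}}\gg\log n ,
\end{equation}
and by \eqref{onecut} this forces $\Iup\gg\log^2n$.

We show that $\Iup\ge(1+o(1))\log\log n$ is enough, with an explicit $o(1)$, uniformly over continuous $F$ (Theorem~\ref{upper}). No test can lower the constant $1$, even for log-concave $F$ (Theorem~\ref{lower}). The change of test is necessary: rank tests need $I\gtrsim\sqrt{\log n}$ on the log-concave class (Proposition~\ref{rank}), and higher criticism already falls short in the sparse normal model (Proposition~\ref{hcprp}).

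\subsection{The shifted-control test}\label{sec:test}
The test has two parameters: a sequence $\ell\to\infty$ with $\ell\le\log N$, and $\bar\eps\in(0,1]$. The \emph{default} choice is $\ell=\log\log N$ and $\bar\eps=1$. Set
\[
\delta=\ell^{-1/6},\qquad w=\ell^{6/7},\qquad K=\lceil e^\ell/\delta\rceil,\qquad \eps_k=\bar\eps e^{-k\delta}\quad(0\le k\le K).
\]
Reserve the last $M=\lceil\delta m\rceil$ controls for training. Let $x_1<\dots<x_M$ be their ordered values and $\hat F$ their empirical distribution. Put $m'=m-M$, $N'=m'+n$ and $\eta'=n/N'$.

Let $\cP$ be the set of scores with values in $[\delta\eta',1-\delta(1-\eta')]$. Let $\hat\cP$ consist of its members that are constant on each of the cells $(-\infty,x_1],(x_1,x_2],\dots,(x_M,\infty)$. For $p\in\cP$, write
\[
a_p=\log\frac p{\eta'},\qquad b_p=\log\frac{1-p}{1-\eta'},\qquad T(p)=\sum_{i=1}^na_p(Y_i)+\sum_{i=1}^{m'}b_p(X_i).
\]
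With base distribution $Q$, fraction $\eps$ and shift $z$, the mean of $T(p)$ would be
\begin{equation}\label{L}
L_Q(p;\eps,z)=n\eps\int[a_p(x+z)-a_p(x)]\,dQ(x)-N'\int\kl(\eta',p)\,dQ .
\end{equation}
Define
\[
\cK_k(z)=\{p\in\hat\cP:L_{\hat F}(p;\eps_k,z)\ge\ell+3w\},\qquad z>0 .
\]
These sets increase with $z$, because $a_p$ is nondecreasing. Only finitely many are distinct, because $z$ matters only through the cells containing the points $x_i+z$. Choose $\hat p_k$, by a fixed rule, from the smallest nonempty one, and put $\hat p_k\equiv\eta'$ if all are empty. Thus
\begin{equation}\label{nested}
\cK_k(z)\ne\emptyset\quad\Longrightarrow\quad\hat p_k\in\cK_k(z).
\end{equation}
The \emph{shifted-control test} rejects when $\max_{k\le K}T(\hat p_k)\ge\ell+w$. By \eqref{nested}, one score serves all detectable shifts for a given fraction. The default test therefore examines only $(\log n)^{1+o(1)}$ scores.

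Several ingredients have precedents. Estimating a score on a small part of the data goes back to H\'ajek \cite{hajek}. Feng et al.\ \cite{feng} learn the best monotone score for regression with a fixed error density, and $\Iup$ is an analogue of their projected Fisher information. Isotonic estimation of a likelihood ratio is studied in \cite{westling}, and products of class probabilities are used for two-sample testing in \cite{ramdas}. Hellinger benchmarks for adaptively estimating the centre of a symmetric log-concave law are treated in \cite{compton,wanggao}.

For mixture detection, second-order results involving $\log\log n$ are available when the null is a known normal law \cite{hall,porter}. The distribution-free optimality results in \cite{acw,huang,stoepker} are of first order. We know of no earlier exact threshold for \eqref{problem} over a nonparametric class of bases.

\section{Lower bound}
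Suppose two alternatives have the same pooled distribution $H$, with functions $\psi$ and $\tilde\psi$. Their likelihood ratios $\Lambda,\tilde\Lambda$ with respect to the null law $H^{\otimes N}$ satisfy
\begin{equation}\label{second}
\E_0[\Lambda\tilde\Lambda]=\Big(1+\eta^2\!\int\psi\tilde\psi\,dH\Big)^m\Big(1+(1-\eta)^2\!\int\psi\tilde\psi\,dH\Big)^n\le\exp\Big(\nu\int\psi\tilde\psi\,dH\Big).
\end{equation}
We build about $\log n$ nearly orthogonal alternatives with a common $H$, and apply the truncated second moment method, as in \cite{ingster}.

\begin{thm}\label{lower}
Assume \eqref{mn} and fix $\lambda\in(0,1)$. Let $F_0$ have density $f_0(x)\propto\exp(-\sqrt{1+x^2})$. For large $n$ there is a finite family of alternatives in \eqref{problem}, with $F$ log-concave, $\eps\le n^{-1/2}$ and, uniformly, $I=(\lambda+o(1))\log\log n$, such that every test of $F=G=F_0$ against this family is asymptotically powerless.
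\end{thm}

\begin{proof}
Write $\jb x=\sqrt{1+x^2}$ and $R_s=f_0(\cdot-s)/f_0=e^{d_s}$, where $d_s(x)=\jb x-\jb{x-s}$ and $s\ge0$. The second derivative of $\jb x$ is $\jb x^{-3}$, and $\jb x\le(1+s)\jb{x-y}$ for $0\le y\le s$. Hence
\[
|d_s|\le s,\qquad |d_s'|\le\min\{2,\ s(1+s)^3\jb x^{-3}\},\qquad |d_s''|\le(1+s)^3\jb x^{-3},
\]
and therefore
\begin{equation}\label{Rs}
R_s\le e^s,\qquad |R_s''(x)|\le2e^{5s}\jb x^{-3}.
\end{equation}
Since $f_0(x)\asymp e^{-|x|}$, splitting the line at $0,s,t$ gives
\begin{equation}\label{RsRt}
\int R_sR_t\,dF_0\asymp\int e^{|x|-|x-s|-|x-t|}dx\asymp e^s,\qquad0\le s\le t .
\end{equation}

Let $\ell=\log\log N$ and $J=\lfloor e^\ell/(20\ell)\rfloor$. For $1\le j\le J$ put
\[
\mu_j=j\ell,\qquad\chi_j^2=\int(R_{\mu_j}-1)^2dF_0\asymp e^{\mu_j},\qquad\rho_j=\frac{\eta}{\chi_j}\sqrt{\frac{2\lambda\ell}\nu},\qquad\eps_j=\frac{\rho_j}{\eta(1+\rho_j)} .
\]
All estimates below are uniform in $j$. We have $\rho_j,\eps_j=o(n^{-1/2})$ and $e^{\mu_j}\le N^{1/20}$, so $\rho_je^{5\mu_j}\to0$. Define
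\[
f_j=(1+\rho_j)\sum_{k\ge0}(-\rho_j)^kf_0(\cdot-k\mu_j)=(1+\rho_j)(1+r_j)f_0,\qquad r_j=\sum_{k\ge1}(-\rho_j)^kR_{k\mu_j}.
\]
By \eqref{Rs}, both $r_j$ and $\jb x^3r_j''$ tend to $0$ uniformly. Thus $f_j$ is positive, it integrates to $1$, and
\[
(\log f_j)''\le-\jb x^{-3}+|r_j''|/(1+r_j)<0 .
\]
The $j$th alternative is $(f_j,\eps_j,\mu_j)$. Its pooled density is $[f_j+\rho_jf_j(\cdot-\mu_j)]/(1+\rho_j)=f_0$. Moreover,
\[
\eta\psi_j=1-f_j/f_0=\rho_j(R_{\mu_j}-1)+O(\rho_j^2e^{2\mu_j}).
\]
So $\|\psi_j\|_\infty\to0$ and $\sqrt\nu\,\psi_j=\sqrt{2\lambda\ell}\,(R_{\mu_j}-1)/\chi_j+O(n^{-2/5})$. By \eqref{quad} and \eqref{RsRt}, the information is $I_j\sim\lambda\ell$, and
\begin{equation}\label{orth}
\nu\int\psi_i\psi_j\,dF_0\le C\ell e^{-\ell/2}+o(1)=o(1),\qquad i\ne j .
\end{equation}

Let $\Lambda_j$ be the likelihood ratio of the $j$th alternative. Under that alternative, $\log\Lambda_j$ has mean $I_j$ and variance at most $CN\int\psi_j^2dF_0=O(\ell)$. Fix $\lambda'\in(\lambda,1)$ and put $\Lambda_j^\circ=\Lambda_j\mathbf 1\{\log\Lambda_j\le\lambda'\ell\}$. Chebyshev's inequality gives $\E_0\Lambda_j^\circ\to1$. By \eqref{second} and \eqref{orth},
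\[
\E_0\Big(\frac1J\sum_j\Lambda_j^\circ\Big)^2\le\frac{e^{\lambda'\ell}}J+1+o(1)=1+o(1).
\]
Hence $J^{-1}\sum_j\Lambda_j^\circ\to1$ in $L^2$. Since $\E_0|\Lambda_j-\Lambda_j^\circ|\to0$, also $J^{-1}\sum_j\Lambda_j\to1$ in $L^1$. The uniform mixture of the alternatives thus merges with the null in total variation.
\end{proof}

\section{The shifted-control test}
\begin{thm}\label{upper}
Consider \eqref{problem} under \eqref{mn}. The default shifted-control test, with $\ell=\log\log N$, is asymptotically powerful, uniformly over all continuous $F$ and all $\eps,\mu$ such that
\begin{equation}\label{cond}
\Iup\ge\ell+6\ell^{6/7}.
\end{equation}
For log-concave $F$, one may read $I$ in place of $\Iup$. For any other choice of $(\ell,\bar\eps)$ allowed in Section~\ref{sec:test}, the same holds over the alternatives that satisfy \eqref{cond} and $\bar\eps\exp(-e^\ell)\le\eps\le\bar\eps$.
\end{thm}

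We need a bound on $\hat F-F$ that carries no factor $\log n$ in the tails. Let $\phi(u)=(1+M\min\{u,1-u\})^{1/4}$.

\begin{lem}\label{emp}
With probability tending to $1$, uniformly over continuous $F$, every interval $A$ with endpoints $-\infty\le s\le t\le\infty$ satisfies
\[
|\hat F(A)-F(A)|\le\delta F(A)+\frac C{\delta^2M}\min\{\phi(F(s)),\phi(F(t))\}.
\]
For a half-line the minimum equals $1$.
\end{lem}

\begin{proof}
Applying $F$ to the data, we may assume that $F$ is uniform on $[0,1]$. The number of points in $((j-k)/M,j/M]$ is binomial with mean $k$. Put $y=\delta k+\delta^{-2}\phi(j/M)$. By Bernstein's inequality, this number deviates from $k$ by more than $y$ with probability at most
\[
2\exp\Big(-\frac{y^2}{2k+2y/3}\Big)\le2e^{-\delta y/3}=2\exp\Big(-\frac{\delta^2k}3-\frac{\phi(j/M)}{3\delta}\Big).
\]
The sum over $1\le k\le j\le M$ is at most $12\delta^{-2}\sum_{r\ge1}\exp(-r^{1/4}/(3\delta))$, which tends to $0$. Any interval lies between two grid intervals, the inner one possibly empty, obtained by moving its endpoints by at most $1/M$. This changes the length by at most $2/M$ and $\phi$ by a factor of at most $2^{1/4}$. The bound with $\phi(F(t))$ follows, and reflection gives the bound with $\phi(F(s))$.
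\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $B=\log(1/\delta)$. We take $n$ large, depending only on $\eta_0$ and the sequence $\ell$. Then $\eta'$ is bounded away from $0$ and $1$, $B\ge1$, $6w\le\ell$, and $|a_p|,|b_p|\le B$ on $\cP$. Note that $\delta B^3\ell=o(w)$.

\medskip\noindent\emph{Step 1: the null.}
Condition on the training sample and fix $p\in\cP$. Let $Z_1,\dots,Z_{N'}$ be the other observations. With these held fixed, the average of $e^{T(p)}$ over the $\binom{N'}n$ ways of labelling $n$ of them as $Y$'s is
\[
\frac{\P(\zeta_1+\dots+\zeta_{N'}=n)}{\P(\mathrm{Bin}(N',\eta')=n)},
\]
where the $\zeta_i$ are independent Bernoulli variables with means $p(Z_i)$. The denominator is at least $c/\sqrt{N'}$ by Stirling's formula. We have $p(1-p)\ge c\delta$ and $|1-p+pe^{it}|\le\exp(-2p(1-p)\sin^2(t/2))$, so Fourier inversion bounds the numerator by $C/\sqrt{\delta N'}$. Exchangeability now gives $\E_0e^{T(p)}\le C\delta^{-1/2}$. By Markov's inequality, the Type I error is at most
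\begin{equation}\label{level}
C(K+1)\delta^{-1/2}e^{-\ell-w}\le C\delta^{-3/2}e^{-w}\to0 .
\end{equation}

\medskip\noindent\emph{Step 2: reduction to a borderline alternative.}
The expression in braces in \eqref{Iup} is affine in $\eps$. It is at most $0$ at $\eps=0$ and at most $N\log2$ at $\eps=1$. So \eqref{cond} implies $\eps\ge1/N$, and the restriction on $\eps$ holds automatically for the default test. In every case we can fix $k\le K$ with $e^{-\delta}\eps\le\eps_k\le\eps$.

Put $L^*(z)=\sup_{p\in\cP}L_F(p;\eps,z)$ and $\kappa=m'/m$. Given any score $p$, let $u=p/\eta$ and $v=(1-p)/(1-\eta)$, and define
\[
\tilde u=1+(1-\delta)\kappa(u-1),\qquad\tilde v=1+(1-\delta)(v-1).
\]
Since $n(u-1)+m(v-1)=0$, we have $\eta'\tilde u+(1-\eta')\tilde v=1$. Also $\tilde u,\tilde v\ge\delta$, so $\tilde p=\eta'\tilde u$ belongs to $\cP$. By concavity, $a_{\tilde p}\ge(1-\delta)\kappa\log u$ and $b_{\tilde p}\ge(1-\delta)\log v$. Consequently,
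\[
L^*(\mu)\ge(1-\delta)\kappa\,\Iup\ge(1-2\delta-1/m)(\ell+6w)\ge\ell+5w .
\]
Next, $L^*(0)=0$ and $|L^*(z)-L^*(z')|\le2Bn\sup_t|F(t-z)-F(t-z')|$. As $F$ is uniformly continuous, $L^*$ equals $\ell+5w$ somewhere in $(0,\mu]$.

The test statistic is nondecreasing in each $Y_i$, so decreasing $\mu$ can only decrease the power. We may therefore assume that $L^*(\mu)=\ell+5w\le2\ell$.

\medskip\noindent\emph{Step 3: the size of a score.}
Fix $p\in\cP$ and drop the subscript from $a_p,b_p$. Write $L(p)=L_F(p;\eps,\mu)=S-V$, where $S,V\ge0$ are the two terms of \eqref{L}. Put
\[
W=n\int a^2dG+m'\int b^2dF,\qquad D=4\ell-L(p)\ge2\ell .
\]
The score $q=(p+\eta')/2$ lies in $\cP$ and has $a_q=a/2+\log\cosh(a/2)$ and $b_q=b/2+\log\cosh(b/2)$. Since $\log\cosh(x/2)\ge cx^2/B$ for $|x|\le B$, we get $2\ell\ge L(q)\ge L(p)/2+cW/B$. That is,
\begin{equation}\label{W}
W\le CBD .
\end{equation}
We have $\delta\le e^a,e^b\le C$ and $\eta'(e^a-1)+(1-\eta')(e^b-1)=0$. It follows that $|a|\le2B|e^a-1|\le CB|b|$ and
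\[
\kl(\eta',p)=\eta'(e^a-1-a)+(1-\eta')(e^b-1-b)\le C(a^2+b^2).
\]
Together with \eqref{W}, these give
\begin{equation}\label{SV}
N\int a^2dF\le CB^3D,\qquad V\le CB^3D,\qquad S=L(p)+V\le CB^3D .
\end{equation}

\medskip\noindent\emph{Step 4: the training error.}
We work on the event of Lemma~\ref{emp}. Let $\hat S,\hat V$ be $S,V$ with $\hat F$ in place of $F$.

The function $\kl(\eta',p(\cdot))$ takes values in $[0,B]$, and is first nonincreasing and then nondecreasing. Each of its upper level sets is a disjoint union of at most two half-lines. Integrating the lemma over the level gives
\[
|\hat V-V|\le\delta V+C\delta^{-3}B .
\]

For $|y|\le B$, let $A_y=\{x:a(x)\le y<a(x+\mu)\}$. Then $S=n\eps\int_{-B}^BF(A_y)\,dy$, and likewise for $\hat S$. If nonempty, $A_y$ is an interval with right endpoint $t_y=\inf\{x:a(x)>y\}$. Apply Markov's inequality to $\{a>y\}$ when $y>0$ and to $\{a\le y\}$ when $y<0$. This gives
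\[
\min\{F(t_y),\bar F(t_y)\}\le y^{-2}\int a^2dF .
\]
By \eqref{SV}, $\phi(F(t_y))\le1+C(B^3D)^{1/4}|y|^{-1/2}$. Integrating the lemma over $y$ gives
\[
|\hat S-S|\le\delta S+C\delta^{-3}B^2D^{1/4}.
\]

Since $D\ge\ell$, we have $\delta^{-3}D^{1/4}\le\ell^{-1/4}D\le\delta D$. Also $L_{\hat F}(p;\eps_k,\mu)=(\eps_k/\eps)\hat S-\hat V$, with $1-\delta\le\eps_k/\eps\le1$. Using \eqref{SV} again, we obtain, simultaneously for all $p\in\cP$,
\begin{equation}\label{unif}
|L_{\hat F}(p;\eps_k,\mu)-L(p)|\le\xi\,(4\ell-L(p)),\qquad\xi=C\delta B^3=o(w/\ell).
\end{equation}

\medskip\noindent\emph{Step 5: the power.}
Choose $p\in\cP$ with $L(p)\ge\ell+4w$. By \eqref{unif}, $L_{\hat F}(p;\eps_k,\mu)\ge\ell+3w$. Replace $p$ on each cell by its supremum over that cell. The new score lies in $\hat\cP$, is at least $p$, and agrees with $p$ at the training points. So the replacement does not decrease $L_{\hat F}$, and $\cK_k(\mu)\ne\emptyset$.

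By \eqref{nested}, $\hat p_k\in\cK_k(\mu)$. Applying \eqref{unif} to $\hat p_k$ yields $(1-\xi)L(\hat p_k)\ge\ell+3w-4\xi\ell$, and hence $L(\hat p_k)\ge\ell+2w$. Given the training sample, $T(\hat p_k)$ has mean $L(\hat p_k)$ and, by \eqref{W}, variance at most $CB\ell$. By Chebyshev's inequality, the conditional probability that $T(\hat p_k)<\ell+w$ is at most $CB\ell/w^2\to0$.
\end{proof}

The term $\log\log n$ is the cost of not knowing $\eps$. If $\eps$ is known up to a constant factor, Theorem~\ref{upper} allows $\ell$ to diverge as slowly as we please, with $F$ and $\mu$ still unknown. For log-concave $F$, this matches the condition $I\to\infty$ of the likelihood ratio test.

Consider now the generalized Gaussian model $f(x)\propto\exp(-|x|^\gamma/\gamma)$. Since \eqref{huang} implies \eqref{cond}, the default test attains all the detection boundaries obtained in \cite{huang}: the sparse ones for $\gamma>0$ and the dense one for $\gamma\ge1/2$. For $\gamma\ge1$, \eqref{lc} applies as well. Outside the log-concave class $\Iup$ can be smaller than $I$, and we do not settle the dense case with $\gamma<1/2$.

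To see the gain explicitly, let $F$ be standard normal, $\ell=\log\log N$, and
\begin{equation}\label{normal}
\eps=n^{-\beta}\ \text{ with }\ \tfrac12<\beta<\tfrac34\ \text{ fixed},\qquad\sigma^2:=\nu\eps^2e^{\mu^2}\in[1,\log n].
\end{equation}
Then $\mu^2\sim(2\beta-1)\log n$. The ratio $R=f(\cdot-\mu)/f$ satisfies $R^2f=e^{\mu^2}f(\cdot-2\mu)$. Let $t_\pm=2\mu\pm\ell$ and $A=(t_-,t_+)$. Uniformly on $[t_-,t_+]$ we have $R\to\infty$ and, by Mills' ratio,
\begin{equation}\label{mills}
\begin{gathered}
\frac{\eps\bar F(t-\mu)}{\bar F(t)}\asymp\eps R(t)=n^{2\beta-3/2+o(1)},\qquad n\bar F(t)=n^{3-4\beta+o(1)},\\
\frac{\nu\eps^2\bar F(t-\mu)^2}{\bar F(t)}\asymp\frac{\sigma^2}\mu e^{-(t-2\mu)^2/2}.
\end{gathered}
\end{equation}
Thus $\psi\sim\eps R\to0$ and $dH/dF\to1$ on $A$. Restricting the integral that defines $I$ to $A$ gives $I\ge(1+o(1))\sigma^2/2$. So the default test is asymptotically powerful when
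\begin{equation}\label{normalpower}
\liminf\frac{\sigma^2}{\log\log n}>2 .
\end{equation}

\section{Other tests}
The higher criticism, Wilcoxon, Kolmogorov--Smirnov and tail-run tests analysed in \cite{huang} depend only on the ranks in the pooled sample. We show that no such test satisfies Theorem~\ref{upper}.

\subsection{Rank tests}
The order $\sqrt{\log n}$ below is that of testing against the monotone cone in Gaussian noise \cite{wei}. We realize a similar family of alternatives within \eqref{problem}.

\begin{prp}\label{rank}
Assume \eqref{mn}, let $\eps=\mu=n^{-1/4}$, and let $s=o(\sqrt{\log n})$ be a positive integer. Every rank test is asymptotically powerless against the alternatives with $F$ log-concave and $I\ge cs$.
\end{prp}

\begin{proof}
Let $J=\lfloor\frac14\log_4n\rfloor$ and $q=\lfloor J/(2s)\rfloor$, so that $q/s\to\infty$. On $[0,1]$ define the concave functions
\[
\tau_j(u)=2^j\min\{u(1-4^{-j}),\ 4^{-j}(1-u)\},\qquad\text{for which}\quad\int_0^1\tau_j'\tau_k'=2^{-|j-k|}-2^{-j-k}\ge0 .
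\]
Let $\Theta$ be the set of integer vectors $\theta=(j_1,\dots,j_s)$ with $(2i-1)q<j_i\le2iq$, and put $\Phi_\theta=\sum_i\tau_{j_i}$. The solution of $F'=\Phi_\theta(F)$ with $F(0)=1/2$ is a distribution function with positive density $f$. The derivative $(\log f)'=\Phi_\theta'(F)$ is nonincreasing, so $f$ is log-concave.

As $|\Phi_\theta'|\le2^{J+1}\le2n^{1/8}$, we have $f(t-y)/f(t)\to1$ uniformly in $t$, $\theta$ and $0\le y\le\mu$. Hence, uniformly, $\psi\to0$, $H/F\to1$, $\bar H/\bar F\to1$, and
\begin{equation}\label{FG}
F-G\sim\eps\mu f=n^{-1/2}\Phi_\theta(F)\sim n^{-1/2}\Phi_\theta(H).
\end{equation}

Applying $H$ to all observations leaves the ranks unchanged. The transformed samples have densities $1-\eta\psi_\theta$ and $1+(1-\eta)\psi_\theta$ on $(0,1)$, where $\psi_\theta=\psi\circ H^{-1}$ is nondecreasing. It suffices to show that the uniform mixture of these transformed alternatives merges with the uniform null.

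The function $\Psi_\theta(u)=\int_u^1\psi_\theta=(F-G)(H^{-1}(u))$ is concave, and $\Psi_\theta\sim n^{-1/2}\Phi_\theta$ uniformly by \eqref{FG}. For concave Lipschitz functions $g,h$ vanishing at $0$ and $1$,
\[
\int g'h'=\int g\,d(-h')=\int h\,d(-g'),
\]
so this form is monotone in each argument. Therefore, uniformly in $\theta,\tilde\theta\in\Theta$,
\[
n\int\psi_\theta\psi_{\tilde\theta}\sim\int\Phi_\theta'\Phi_{\tilde\theta}'\le\sum_{i=1}^s2^{-|j_i-\tilde j_i|}+s^22^{-q}.
\]
Since $\int(\Phi_\theta')^2\ge3s/4$, \eqref{quad} gives $I\ge cs$ for every $\theta$.

Draw $\theta,\tilde\theta$ independently and uniformly from $\Theta$. The variables $2^{-|j_i-\tilde j_i|}$ are independent, lie in $[0,1]$, and have means at most $3/q$. Use \eqref{second}, $\nu\le n$, and $e^{2x}\le1+e^2x$ on $[0,1]$. The second moment of the mixture likelihood ratio is then eventually at most
\[
(1+3e^2/q)^s\exp(2s^22^{-q})\to1 .\qedhere
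\]
\end{proof}

\subsection{The two-sample higher criticism test}
Let $F_m$, $G_n$ and $H_N$ be the empirical distributions of the two samples and of the pooled sample. The statistic of \cite{finner,huang} is
\[
\hc=\sup_{t:\,0<H_N(t)<1}Z(t),\qquad Z(t)=\frac{\sqrt\nu\,[F_m(t)-G_n(t)]}{\sqrt{H_N(t)\bar H_N(t)}} .
\]
Proposition~\ref{rank} uses dense alternatives whose base changes with $n$. For $\hc$, a gap also appears with a fixed base in the sparse regime, as the next result and \eqref{normalpower} show. In the one-sample normal model, a second-order loss of higher criticism was established by Porter and Stewart \cite{porter}.

\begin{prp}\label{hcprp}
In the normal model \eqref{normal}, under \eqref{mn}, suppose that $\sigma^2=o(\sqrt{\log n}\,\log\log n)$. Then the test that rejects for large $\hc$ is asymptotically powerless, whatever its critical value.
\end{prp}

\begin{proof}
Let $\hc_{\rm in}$ and $\hc_{\rm out}$ be the suprema of $Z$ over $A$ and over its complement. The latter depends only on the data with $A$ collapsed to a point. After collapsing, \eqref{mills} shows that $n$ times the $\chi^2$ divergence of $G$ from $F$ is at most
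\[
n\eps^2\Big[\int_{A^c}R^2dF+\frac{\bar F(t_--\mu)^2}{F(A)}\Big]=O(\sigma^2e^{-\ell^2/2})\to0 .
\]
So the null and alternative laws of $\hc_{\rm out}$ merge in total variation.

We use two classical facts. First, the uniform empirical process of $n$ points can be coupled with a Brownian bridge $\mathbb B$ with uniform error $O_P(n^{-1/2}\log n)$ \cite{kmt}. Second, $\mathbb B(u)/\sqrt{u(1-u)}=U(\logit u)$, where $U$ is the stationary Ornstein--Uhlenbeck process with covariance $e^{-|r|/2}$, and $\sup_{[0,r]}U/\sqrt{2\log r}\to1$ in probability as $r\to\infty$ \cite{darling}.

Apply the coupling to each sample. The ratio $\bar F(t-\mu)/\bar F(t)$ increases in $t$. So by \eqref{mills} there is $\alpha=\alpha(\beta)>0$ such that, on $[0,t_+]$, we have $n\bar F\ge n^\alpha$ and both $G/F$ and $\bar G/\bar F$ equal $1+O(n^{-\alpha})$. On this range the coupling errors divided by $\sqrt{F\bar F}$ are $o_P(1)$, and $H_N\bar H_N/(F\bar F)\to1$ uniformly in probability. Replacing $\logit G$ by $\logit F$ is a time change of size $O(n^{-\alpha})$ on an interval of length $O(\log n)$, which alters an Ornstein--Uhlenbeck path by $o_P(1)$. Hence, uniformly on $[0,t_+]$ and under either hypothesis,
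\[
Z(t)=(1+o_P(1))\big[U(\logit F(t))+d(t)\big]+o_P(1),\qquad d=\frac{\sqrt\nu\,(F-G)}{\sqrt{F\bar F}} .
\]
Here $U=\sqrt\eta\,U_1-\sqrt{1-\eta}\,U_2$ combines the independent processes of the two samples and has the same law as each.

Under the null, $d=0$. The interval $[0,\mu]\subset A^c$ has length of order $\log n$ on the scale $\logit F$, so $\hc_{\rm out}\ge(1-o_P(1))\sqrt{2\ell}$. By the first paragraph, this also holds under the alternative.

Under the alternative, \eqref{mills} gives $d^2=O(\sigma^2/\mu)=o(\ell)$ on $A$. On the scale $\logit F$, the length of $A$ is of order $\mu\ell$, whose logarithm is $(1/2+o(1))\ell$. So $\hc_{\rm in}\le(1+o_P(1))\sqrt\ell$, and $\P_1(\hc=\hc_{\rm out})\to1$. For any critical values $z_n$, we conclude that
\[
\P_1(\hc\ge z_n)\le\P_0(\hc_{\rm out}\ge z_n)+o(1)\le\P_0(\hc\ge z_n)+o(1).\qedhere
\]
\end{proof}

\section{Numerical aspects}
Up to an additive constant, $L_{\hat F}(p;\eps_k,z)$ is a weighted Bernoulli log-likelihood in the $M+1$ values of $p$. It is maximized over $\hat\cP$ by isotonic regression, clipped to the allowed range. It changes with $z$ only at the differences $x_j-x_i$, so each $\hat p_k$ can be found by bisection with $O(\log n)$ isotonic regressions.

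Permuting the labels of the $N'$ observations not used for training gives a p-value that is valid at every sample size. Step 1 of the proof of Theorem~\ref{upper} bounds this p-value by \eqref{level} whenever the statistic reaches $\ell+w$. The power guarantee therefore also holds for the permutation test at any fixed level.

Our results are asymptotic. The values of $\delta$ and $w$ were chosen for the proof, and we have not run simulations.

\end{document}
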